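# Orientation types of the set of efficient weight vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $n\times n$ pairwise comparison matrix without consistent cycles, the set of Pareto efficient weight vectors is a union of $M_n=(n-1)!/2$ simplices. There is one simplex for each Hamiltonian cycle, and the matrix selects a direction for each cycle. Ábele-Nagy, Bozóki and Szádoczki showed that for $n=4$ all selections reduce to one normal form by reindexing the alternatives, and they called for a generalization. We prove that one normal form never suffices for $n\ge5$, and that exactly $21$ are needed for $n=5$. As $n\to\infty$, the number needed is
$$\Bigl(2+O\Bigl(\frac{\log n}{n^{2}}\Bigr)\Bigr)\frac{M_n^{\,d-1}}{(d-1)!\,n!},\qquad d=\binom{n-1}{2}.$$
Thus the Hamiltonian cycles have asymptotically as many sign patterns as $M_n$ linear forms in general position in $\mathbb R^d$. With the number of all cycles in place of $M_n$, the same formula counts the possible families of Blanquero–Carrizosa–Conde graphs of efficient weight vectors, up to reindexing.

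**Keywords**: Pairwise comparison, Pareto optimality, Efficient weight vector, Hamiltonian cycle, Hyperplane arrangement, Asymptotic enumeration

**MSC2020**: 05A16, 05C20, 52C35, 60B20, 90B50

## 1 Introduction

A pairwise comparison matrix (PCM) records how many times one alternative is preferred to another (Saaty, 1977). A weight vector summarizes these judgments. It is called efficient if no other weight vector approximates every judgment at least as well and some judgment better.

Blanquero et al. (2006) characterized efficiency by the strong connectivity of a directed graph.

Furtado and Johnson (2023) decomposed the efficient set of an inconsistent PCM into convex pieces, indexed by the directed Hamiltonian cycles along which the product of the entries is less than one. The same collection of cycles underlies their later work on bounds and rank reversals (Furtado and Johnson, 2025, 2026). When no cycle product equals one, we call this collection the *orientation type* of the matrix.

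Following examples of Szádoczki and Bozóki (2024), Ábele-Nagy et al. (2025) described the efficient set for four alternatives as a union of three tetrahedra. Their Proposition 1 says that there is only one orientation type for $n=4$, up to reindexing. They left its generalization to larger matrices open.

Orientation types are the regions of a hyperplane arrangement, so Schläfli (1901) gives an upper bound on their number. The best-known counting problem of this kind concerns Boolean threshold functions. There, Zuev (1989) matched the logarithm of the upper bound using a theorem of Odlyzko (1988), Kahn et al. (1995) reduced the error, and Xie (2026) proved that the bound is asymptotically attained. Xie's proof relies on estimates for random matrices with independent entries. These do not cover the incidence vectors of cycles, which are sparse and have dependent coordinates.

In related settings, Jiang (2026) proved that random permutation matrices form a basis with high probability, Loho et al. (2025) studied sign patterns of cycles in mean payoff games, and Allamigeon et al. (2026) counted tropical order types. We are not aware of an earlier count of orientation types for any $n\ge5$.

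This paper determines how far the normal form result can be extended. For matrices without consistent cycles, it holds only for $n\le4$. Five alternatives need $21$ normal forms. For large $n$, we prove a lower bound that matches Schläfli's bound within a factor $1+O(n^{-2}\log n)$. In particular, the number of normal forms is
$$\bigl((e+o(1))\,(n-3)!\bigr)^{(n-1)(n-2)/2}.$$

The main step shows that a hyperplane spanned by random cycles contains few other cycles. We follow its normal vector modulo $3,9,27,\dots$ and stop at the first modulus for which too many cycles are orthogonal to it. Sorting normal vectors by such a critical scale is in the spirit of Rudelson and Vershynin (2008) and Tikhomirov (2020). The passage from random spans to regions goes back to Zuev (1989), and we use it with an averaging argument of Irmatov (2020).

Section 2 collects the definitions and the known results that we need. Section 3 proves the new results, and Section 4 lists open questions. The enumeration for five alternatives is carried out by hand in Appendix A.

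## 2 Preliminaries

**Definition 1 (Pairwise comparison matrix).** A positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ is a PCM if $a_{ij}a_{ji}=1$ for all $i,j$.

A *cycle* is a simple cycle of length at least three in the complete graph on the alternatives. Each cycle has two directions.

**Definition 2 (Cycle product).** For a directed cycle $\gamma$, let $\mathbf A(\gamma)=\prod_{(i,j)\in\gamma}a_{ij}$. The cycle is *consistent* if $\mathbf A(\gamma)=1$. The set of directed Hamiltonian cycles with $\mathbf A(\gamma)<1$ is denoted by $\Gamma(\mathbf A)$.

**Definition 3 (Efficient weight vector).** A positive vector $\mathbf w$ is *efficient* if there is no positive $\mathbf w'$ such that $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, with at least one strict inequality. Weight vectors are normalized to have sum one.

**Definition 4 (Blanquero–Carrizosa–Conde (BCC) graph).** The BCC graph of $\mathbf A$ and $\mathbf w$ has an arc $i\to j$, for $i\ne j$, exactly when $w_i/w_j\ge a_{ij}$.

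**Theorem 1 (Blanquero et al., 2006, Corollary 10).** *A weight vector is efficient if and only if its BCC graph is strongly connected.*

**Theorem 2 (Furtado and Johnson, 2023, Lemma 6 and Theorem 8).** *If some cycle of $\mathbf A$ is not consistent, the efficient set is the union, over $\gamma\in\Gamma(\mathbf A)$, of the sets $\{\mathbf w: w_i\ge a_{ij}w_j\text{ for all }(i,j)\in\gamma\}$. Each of these is the convex hull of the $n$ weight vectors that satisfy $n-1$ of its inequalities with equality.*

Let $V$ be a set of $M\ge1$ nonzero, pairwise nonparallel vectors in $\mathbb R^d$. Its *regions* are the connected components of $\mathbb R^d\setminus\bigcup_{v\in V}v^\perp$, and their number is denoted by $R(V)$.

**Theorem 3 (Schläfli, 1901; Zaslavsky, 1975; see also Björner, 1992).**

(a) $R(V)\le2\sum_{i=0}^{d-1}\binom{M-1}{i}$.

(b) $R(V)=\sum_{S\subseteq V}(-1)^{|S|-\operatorname{rank}S}$.

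(c) *Fix any linear order on $V$. Let $b_m$ count the linearly independent tuples $(u_1,\dots,u_m)\in V^m$ in which every $u_j$ is the smallest element of $V\cap\operatorname{span}(u_1,\dots,u_j)$. Then $R(V)=\sum_{m\ge0}b_m$ and $\sum_{m\ge0}(-1)^mb_m=0$.*

The tuples in (c) are the sets with no broken circuit, listed in decreasing order.

## 3 Results

We count types under the same assumption as Ábele-Nagy et al. (2025).

**Assumption 1.** The PCM has no consistent cycle.

The *orientation type* of such a matrix is $\Gamma(\mathbf A)$. Its *combinatorial type* is the set of BCC graphs of its efficient weight vectors. These graphs label the cells into which the planes $w_i=a_{ij}w_j$ cut the efficient set.

Let $N_n$ and $N_n^*$ be the numbers of orientation types and combinatorial types. Let $\overline N_n$ and $\overline N_n^{\,*}$ be the same numbers up to reindexing, so that $\overline N_n$ is the number of normal forms. Put
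$$d=\binom{n-1}2,\qquad M_n=\frac{(n-1)!}2,\qquad M_n^*=\sum_{\ell=3}^n\frac{n!}{2\ell\,(n-\ell)!}.$$
Here $M_n$ counts the Hamiltonian cycles and $M_n^*$ counts all cycles.

We identify a vector $x$ with $d$ coordinates with the skew-symmetric $n\times n$ matrix that has these entries in the positions $i<j<n$ and has $x_{in}=0$. For a directed cycle $\gamma$, define $v_\gamma\in\{0,\pm1\}^d$ by
$$\langle x,v_\gamma\rangle=\sum_{(i,j)\in\gamma}x_{ij}.$$
Thus $v_\gamma$ is the signed incidence vector of $\gamma$ with the edges at vertex $n$ omitted. Flow conservation recovers the omitted coordinates as integer combinations of the others. Hence every linear relation among the $v_\gamma$, also modulo an integer, holds for the full incidence vectors. In particular, the $v_\gamma$ are nonzero and distinct modulo $3$.

**Lemma 1.** *Orientation types correspond bijectively to the regions of the Hamiltonian cycle vectors. Combinatorial types correspond bijectively to the regions of all cycle vectors.*

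*Proof.* Set $x_{ij}=\log(a_{ij}a_{jn}a_{ni})$. Every $x\in\mathbb R^d$ arises in this way, and $\log\mathbf A(\gamma)=\langle x,v_\gamma\rangle$. The points satisfying Assumption 1 are dense, which proves the first statement.

If a BCC graph contains $\gamma$, multiplying its inequalities gives $\mathbf A(\gamma)\le1$, and so $\mathbf A(\gamma)<1$. Conversely, let $\mathbf A(\gamma)<1$. Take a spanning tree containing all edges of $\gamma$ but one, and choose $\mathbf w$ with $w_i/w_j=a_{ij}$ on the tree. Its BCC graph is strongly connected and contains $\gamma$. The combinatorial type therefore determines the region.

Now let $\mathbf A$ and $\mathbf B$ lie in the same region, and let $G$ be a BCC graph of $\mathbf A$. Consider the system $u_i-u_j\ge\log b_{ij}$ over the arcs of $G$, with strict inequality when the reverse arc is absent. A system of difference constraints is solvable unless summing it along a directed cycle, possibly of length two, gives a contradiction. Length two gives $0\ge0$, and every longer cycle of $G$ has $\mathbf B(\gamma)<1$. So there is a solution, and $G$ is the BCC graph of $\mathbf B$ and $w_i=e^{u_i}$. By Theorem 1, the region determines the combinatorial type. ∎

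**Proposition 1.** *We have $N_5=1908$ and $\overline N_5=21$. Moreover, $\overline N_n>1$ for every $n\ge5$.*

*Proof.* The case $n=5$ is proved in Appendix A. For $n\ge6$ we add one coordinate at a time, as Yajima and Ibaraki (1965) did for threshold functions.

Fix $a_{1n}$ and the $a_{ij}$ with $i<j<n$. Then choose $a_{2n},\dots,a_{n-1,n}$ in turn, keeping all the logarithms rationally independent. There are $(j-1)(n-3)!$ Hamiltonian cycles in which the neighbours of $n$ are $j$ and some $i<j$. They change orientation at distinct values of $a_{jn}$, and later choices do not affect them. Hence
$$N_n\ge\prod_{j=2}^{n-1}(j-1)(n-3)!=(n-2)!\,\bigl((n-3)!\bigr)^{n-2}>n!.$$
One normal form accounts for at most $n!$ types. ∎

**Example 1 (Two inequivalent types).** Index five alternatives modulo $5$, and let $a_{i,i+1}=a_{i,i+2}=1/2$. Then $\Gamma(\mathbf A)$ consists of $(0,1,2,3,4)$, $(0,2,4,1,3)$ and the translates of $(0,1,4,2,3)$ and $(0,2,1,3,4)$. Together these cycles use every edge in both directions.

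If $a_{01}$ is changed to $1/32$, no cycle of $\Gamma$ uses the arc $1\to0$. No reindexing can therefore turn one collection into the other. Neither matrix has a consistent Hamiltonian cycle, so both can be perturbed to satisfy Assumption 1 without changing $\Gamma$.

The asymptotic count needs four more lemmas, which share the following setting.

**Assumption 2.** The number $n$ is sufficiently large, and $\Omega$ is either the set of Hamiltonian cycles or the set of cycles of length at least $n/2$.

Write $M=|\Omega|$, so that $M=n^{(1+o(1))n}$. Let $v,v_1,v_2,\dots$ be the vectors of independent, uniformly random members of $\Omega$ with uniformly random directions. The symbols $\kappa,\kappa',\kappa''$ denote positive absolute constants.

The letter $q$ always denotes a power of $3$. We write $\mathbb Z_q=\mathbb Z/q\mathbb Z$, with group of units $\mathbb Z_q^\times$, and $e_q(z)=\exp(2\pi\mathrm i z/q)$. A vector is *primitive* if it is nonzero modulo $3$.

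For $x\in\mathbb Z_{27}^d$, put
$$\varphi(x)=\mathbb E\,e_{27}(\langle x,v\rangle),\qquad\tau(a,b,c)=x_{ab}+x_{bc}+x_{ca}.$$
The *weight* $\omega(x)$ is the minimum, over the vertices $a$, of the number of pairs $\{b,c\}$ with $\tau(a,b,c)\ne0$. Multiplying $x$ by a unit does not change its weight.

**Lemma 2.** *Only $x=0$ has weight zero, and at most $n\binom dj27^j$ vectors have weight $j$. Furthermore,*
$$\mathbb P(\langle x,v\rangle\ne0)\ge\kappa\min\{\omega(x)/n,\,1\},\qquad|\varphi(x)|\le2\exp\bigl(-\kappa n\,(\omega(x)/d)^2\bigr).$$

*Proof.* For every $a$ we have $x_{ij}=\tau(a,i,j)+\tau(a,j,n)+\tau(a,n,i)$. This gives the first two claims.

Put $\sigma(a,b,c,f)=\tau(a,b,c)+\tau(f,b,c)$. Let $\beta$ be the proportion of ordered quadruples of distinct vertices with $\sigma\ne0$. For five distinct vertices,
$$\sigma(a,b,c,f)+\sigma(a,b,c,g)-\sigma(f,b,c,g)=2\tau(a,b,c).$$
So at most a proportion $3\beta$ of the triples have $\tau\ne0$. It follows that $\beta\ge\omega(x)/(3d)$.

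Generate the random cycle by choosing its length and then a uniformly random sequence of distinct vertices. For $L\le n/8$, cut the first $4L$ vertices into $L$ consecutive blocks of four. Let $X$ be the number of blocks with $\sigma\ne0$.

Exchanging the two middle vertices of a block subtracts its value of $\sigma$ from $\langle x,v\rangle$. Making these exchanges independently with probability $1/2$ preserves the distribution of $v$. With $\varepsilon=1-\cos(\pi/27)$, we obtain
$$\mathbb P(\langle x,v\rangle\ne0)\ge\tfrac12\mathbb P(X\ge1),\qquad|\varphi(x)|\le\mathbb E(1-\varepsilon)^X.$$

The blocks are distributed as independent uniform quadruples conditioned to be disjoint. Two independent quadruples are disjoint with probability at least $1/2$. Hence $\mathbb EX=L\beta$ and $\mathbb EX^2\le L\beta+2L^2\beta^2$, so $\mathbb P(X\ge1)\ge L\beta/(1+2L\beta)$. Taking $L=\lfloor n/8\rfloor$ proves the first inequality.

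The probability that $L$ independent quadruples are disjoint is at least $(1-4L/n)^{4L}\ge\exp(-32L^2/n)$. Therefore
$$|\varphi(x)|\le\exp(32L^2/n)\,(1-\varepsilon\beta)^L.$$
For $L=\lfloor\varepsilon\beta n/64\rfloor$, this is at most $2\exp(-\varepsilon^2\beta^2n/128)$. ∎

Next we pass to larger moduli. For $x\in\mathbb Z_q^d$, let $\rho_q(x)=\mathbb P(\langle x,v\rangle\equiv0\bmod q)$. For $q\ge3$, let
$$\Delta_q(x)=q\rho_q(x)-\tfrac q3\,\rho_{q/3}(x)=\sum_{a\in\mathbb Z_q^\times}\mathbb E\,e_q(a\langle x,v\rangle).$$
Put $\eta=\exp(-n/\log n)$, and let $Q$ be the largest power of $3$ not exceeding $M^{1/4}$.

Call a family of integer vectors *regular* if $|\Delta_q(x)|\le\eta$ whenever $3\le q\le Q$ and $x$ is primitive and orthogonal to the family modulo $q$. For such $x$, telescoping gives
$$q\rho_q(x)\le1+\eta\log_3q\le\tfrac43.\tag{1}$$

**Lemma 3.** *If $d-\sqrt n\le m\le d$, then $v_1,\dots,v_m$ is regular with probability at least $1-e^{-\kappa'n}$.*

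*Proof.* Call $x\in\mathbb Z_{27}^d$ *light* if $\omega(x)\le d(\log n)^{-1/5}$. By Lemma 2 there are $e^{o(d)}$ light vectors, and every other vector satisfies
$$|\varphi(x)|\le2\exp\bigl(-\kappa n(\log n)^{-2/5}\bigr)\le\eta/27.\tag{2}$$
Suppose that regularity fails, and take a witness $(q,x)$ with $q$ minimal.

*Case 1: $q\le27$.* By (2), the vector $(27/q)x\in\mathbb Z_{27}^d$ must be light. It is also nonzero and orthogonal to $v_1,\dots,v_m$. By Lemma 2, such a vector exists with probability at most
$$\sum_{j=1}^n n(27d)^je^{-\kappa jm/n}+e^{o(d)}e^{-\kappa m}\le e^{-\kappa n/4}.$$

*Case 2: $q>27$.* By minimality, (1) holds for $x$ at the modulus $q/3$. Thus $\rho_q(x)\le\rho_{q/3}(x)\le4/q$, and $x$ belongs to the deterministic set
$$B_q=\{x\in\mathbb Z_q^d:\ |\Delta_q(x)|>\eta,\ \rho_q(x)\le4/q\}.$$
We bound $|B_q|$ by a moment of even order $t=2\lceil n\sqrt{\log n}\rceil$. Take new independent copies $u_1,\dots,u_t$ of $v$. Let $W$ be the number of $a\in(\mathbb Z_q^\times)^t$ with $\sum a_iu_i\equiv0\pmod q$. Orthogonality of characters gives
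$$q^{-d}\sum_x\Delta_q(x)^t=\mathbb EW\le\bigl(\mathbb EW^2\bigr)^{1/2}\,\mathbb P(W>0)^{1/2}.$$

Let $h$ be the number of the $u_i$ that lie in the span of their predecessors modulo $3$. In a relation modulo $q$, the coefficients of these vectors determine the others, so $W\le q^h$. Each of the spans has at most $3^t=M^{o(1)}$ elements. Exposing the $u_i$ one at a time therefore gives
$$\mathbb EW^2\le\mathbb Eq^{2h}\le(1+q^23^t/M)^t\le2.$$

If $W>0$, there is a relation with unit coefficients modulo $27$. For fixed coefficients $a_i$, its probability is $27^{-d}\sum_x\prod_i\varphi(a_ix)$. The light vectors contribute at most $e^{o(d)}$ to this sum. By (2), the others contribute $o(1)$, because $tn(\log n)^{-2/5}/d\to\infty$. There are at most $27^t=e^{o(d)}$ choices of coefficients, so $\mathbb P(W>0)\le27^{-d}e^{o(d)}$.

Since $\eta^{-t}=e^{o(d)}$, Markov's inequality yields $|B_q|\le q^d27^{-d/2}e^{o(d)}$. Also $q^{d-m}\le M^{\sqrt n}=e^{o(d)}$. Hence some member of $B_q$ is orthogonal to $v_1,\dots,v_m$ with probability at most
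$$|B_q|\,(4/q)^m\le\bigl(4/\sqrt{27}\bigr)^de^{o(d)}.$$
This bound is uniform in $q$, and $4<\sqrt{27}$. Summing over the $O(n\log n)$ values of $q$ completes the proof. ∎

From now on let $k=d-10$. When $v_1,\dots,v_k$ are linearly independent, choose a surjective homomorphism $P:\mathbb Z^d\to\mathbb Z^{10}$ with kernel $\mathbb Z^d\cap\operatorname{span}(v_1,\dots,v_k)$. Let $\Omega'$ consist of the other $M-k$ cycles, each with a fixed direction, and put $z_\gamma=Pv_\gamma$.

**Lemma 4.** *With probability at least $1-e^{-\kappa''n}$, the following hold.*

(i) *The family $v_1,\dots,v_k$ is regular and linearly independent.*

(ii) *At most $M^{0.7}$ ordered pairs of distinct $\gamma,\delta\in\Omega'$ satisfy a congruence $az_\gamma+bz_\delta\equiv0\pmod Q$ with $a$ a unit.*

(iii) *No $\gamma\in\Omega'$ has $z_\gamma\equiv0\pmod Q$.*

*Proof.* Put $s=\lceil\log^3n\rceil$. Let $\mathcal G$ be the event that $v_1,\dots,v_k$ is regular after the deletion of any $s$ members. By Lemma 3, it fails with probability at most $k^se^{-\kappa'n}$. On $\mathcal G$, the whole family is regular too.

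Let $\mathcal D$ be the event that $v_1,\dots,v_{k+2}$ come from distinct members of $\Omega$ and satisfy $\sum c_iv_i\equiv0\pmod Q$ for some primitive $c$. We first prove that
$$\mathbb P(\mathcal G\cap\mathcal D)\le M^{-3/2+o(1)}.\tag{3}$$

*Case 1: fewer than $s$ of $c_1,\dots,c_k$ are units.* Modulo $3$, the relation involves $m\le s+1$ cycles. Since they are distinct, $m\ge3$. Each of their edges is used at least twice, so their union has at most $mn/2$ edges.

A set of $\lfloor mn/2\rfloor$ edges containing the union can be chosen in at most $(en/m)^{mn/2}\le n^{mn/2}$ ways. Each cycle is a subset of at most $n$ of these edges, which leaves at most $(em/2)^n=n^{o(n)}$ choices for it. Including the choice of the $m$ indices, this case has probability at most
$$\sum_{m=3}^{s+1}\bigl(d\,n^{n/2+o(n)}/M\bigr)^m=M^{-3/2+o(1)}.$$

*Case 2: the $c_i$ are units on a set $U\subseteq\{1,\dots,k\}$ of size $s$.* Fix $U$, and condition on the vectors $v_i$ with $i\le k$ and $i\notin U$. We may assume that they form a regular family, since otherwise $\mathcal G$ fails. Let $\Lambda\subseteq\mathbb Z_Q^d$ be the subgroup they generate, and let $K=\Lambda^\perp$.

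Count the coefficient vectors on $U\cup\{k+1,k+2\}$ that have units on $U$ and give a combination lying in $\Lambda$. By orthogonality of characters, their expected number is
$$\frac1{|K|}\sum_{x\in K}\Delta_Q(x)^s\,\bigl(Q\rho_Q(x)\bigr)^2.\tag{4}$$

The integer vectors orthogonal to the conditioned family form a direct summand of $\mathbb Z^d$ of rank at least $s+10$. So for every $g\mid Q$, the reduction of $K$ modulo $g$ has at least $g^{s+10}$ elements. Consequently, at most a proportion $g^{-s-10}$ of $K$ is divisible by $g$.

The term $x=0$ thus contributes at most $Q^{-8}$ to (4). Every other $x\in K$ equals $gx'$, where $g<Q$ and $x'$ is primitive and orthogonal to the family modulo $Q/g$. Regularity and (1) give
$$|\Delta_Q(x)|=g\,|\Delta_{Q/g}(x')|\le g\eta,\qquad Q\rho_Q(x)\le\tfrac43g.$$
Hence (4) is at most $Q^{-8}+\frac{16}9\eta^s\sum_gg^{-8}=O(M^{-2})$. There are at most $k^s=M^{o(1)}$ sets $U$. This proves (3).

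Repetitions among the first $k$ cycles have probability at most $k^2/M$. By (3) and Markov's inequality, with probability at least $1-e^{-\kappa''n}$ these cycles are distinct, $\mathcal G$ holds, and
$$\mathbb P(\mathcal D\mid v_1,\dots,v_k)\le M^{-1.3}.\tag{5}$$
We show that (i)–(iii) then hold.

A linear dependence among $v_1,\dots,v_k$ can be written with coprime integer coefficients. It would make the left side of (5) at least $1/2$. This gives (i).

If $az_\gamma+bz_\delta\equiv0\pmod Q$, then $av_\gamma+bv_\delta-Qu\in\ker P$ for some $u\in\mathbb Z^d$. Thus
$$c_0(av_\gamma+bv_\delta-Qu)=\sum_{i=1}^kc_iv_i$$
for integers with $\gcd(c_0,\dots,c_k)=1$. When $a$ is a unit, this is a primitive relation modulo $Q$ among $v_1,\dots,v_k,v_\gamma,v_\delta$. So (5) gives (ii).

Finally, a cycle violating (iii) would produce $M-k-1>M^{0.7}$ pairs in (ii), with $a=1$ and $b=0$. ∎

The next lemma passes from codimension ten to codimension one.

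**Lemma 5.** *Fix $v_1,\dots,v_k$ satisfying (i)–(iii). Let $Y$ be the number of $\gamma\in\Omega'$ with $v_\gamma\in\operatorname{span}(v_1,\dots,v_{d-1})$. Then, for $1\le\lambda\le M$,*
$$\mathbb P(Y>\lambda)\le O(1/\lambda)+9k/M,$$
*with an absolute implied constant.*

*Proof.* For $y\in\mathbb Z_q^{10}$, define
$$f_q(y)=\frac qM\,\#\{\gamma\in\Omega':\langle y,z_\gamma\rangle\equiv0\bmod q\}.$$
If $y$ is primitive, then so is $P^Ty$, because $P$ is surjective. Moreover, $P^Ty$ is orthogonal to $v_1,\dots,v_k$. By (1),
$$f_q(y)\le\tfrac43\qquad\text{for primitive }y\text{ and }q\le Q.\tag{6}$$

Let $g_\gamma$ be the largest power of $3$ dividing $z_\gamma$. By (iii), $g_\gamma<Q$. A uniform $y\in\mathbb Z_Q^{10}$ is orthogonal to $z_\gamma$ with probability $g_\gamma/Q$. If $g$ is the largest divisor of $Q$ dividing $y$, then (6) gives $f_Q(y)\le4g/3$. Therefore
$$\frac1M\sum_\gamma g_\gamma=\mathbb E_yf_Q(y)\le\sum_{g\mid Q}g^{-10}\cdot\tfrac43g\le2.\tag{7}$$

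Now let $q>Q$. We have
$$f_q(y)-f_{q/3}(y)=\frac1M\sum_{\gamma\in\Omega'}\sum_{a\in\mathbb Z_q^\times}e_q(a\langle y,z_\gamma\rangle).$$
The mean square of this function is $M^{-2}$ times the number of solutions $(\gamma,\delta,a,b)$ of $az_\gamma+bz_\delta\equiv0\pmod q$ with $a,b$ units. Given $\gamma,\delta,b$, there are at most $g_\gamma$ values of $a$. Using (7) for $\gamma=\delta$ and (ii) for $\gamma\ne\delta$, we obtain
$$\mathbb E_y(f_q-f_{q/3})^2\le\frac{2qM+qQM^{0.7}}{M^2}\le\frac{3q}M.$$
The triangle inequality in $L^2$ and a geometric series give $\mathbb E_y(f_q-f_Q)^2\le25q/M$. By (6) and Markov's inequality, at most $60q^{11}/M$ primitive vectors $y\in\mathbb Z_q^{10}$ have $f_q(y)>2$.

Call a primitive $y$ *critical modulo $q$* if $2<f_q(y)\le6$. The $2q/3$ units act freely on the critical vectors, which therefore form at most $90q^{10}/M$ orbits.

Except with probability $9k/M$, the nine vectors $v_{k+1},\dots,v_{d-1}$ all come from $\Omega'$. The probability that they do, and that their images under $P$ are orthogonal modulo $q$ to a common critical vector, is at most
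$$\frac{90q^{10}}M\Bigl(\frac6q\Bigr)^9=O(q/M).\tag{8}$$

There is always a primitive $y\in\mathbb Z^{10}$ orthogonal to these nine images. It satisfies $f_q(y)\ge qY/M$ for every $q$. Let $q_1$ be the least power of $3$ with $q_1\ge2M/\lambda$. If $Y>\lambda$, then $f_{q_1}(y)>2$.

Take the least $q$ with $f_q(y)>2$. By (6), $q>Q$, and by minimality, $f_q(y)\le3f_{q/3}(y)\le6$. So $y$ is critical modulo some $q\le q_1$. Summing (8) over these moduli gives $O(q_1/M)=O(1/\lambda)$. ∎

We can now prove the main result.

**Proposition 2.** *As $n\to\infty$, the numbers of orientation types and combinatorial types of $n\times n$ PCMs without consistent cycles satisfy*
$$N_n=\Bigl(2+O\Bigl(\frac{\log n}{n^2}\Bigr)\Bigr)\frac{M_n^{\,d-1}}{(d-1)!},\qquad N_n^*=\Bigl(2+O\Bigl(\frac{\log n}{n^2}\Bigr)\Bigr)\frac{(M_n^*)^{d-1}}{(d-1)!}.$$

*Proof.* The upper bounds follow from Lemma 1 and Theorem 3(a).

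For the lower bounds, let $V$ contain one vector for each cycle of $\Omega$. Theorem 3(c) gives $R(V)\ge2b_{d-1}$ for every order on $V$. As in Irmatov (2020, Theorem 3), we average over a uniformly random order.

For an independent $(d-1)$-tuple, let $F_j$ be the number of elements of $V$ in the span of its first $j$ members. The tuple is counted by $b_{d-1}$ with probability $\prod_j1/F_j$. Indeed, its last member is the smallest in the largest span with probability $1/F_{d-1}$, and this event leaves the order on the preceding span uniform. Applying this to the random tuple $(v_1,\dots,v_{d-1})$, we get
$$R(V)\ge\frac{2M^{d-1}}{(d-1)!}\;\mathbb E\Bigl[\mathbf 1_{\{v_1,\dots,v_{d-1}\text{ linearly independent}\}}\prod_{j=1}^{d-1}\frac j{F_j}\Bigr].\tag{9}$$

Condition on $v_1,\dots,v_k$ satisfying Lemma 4. By (i) and (iii), $F_j=j$ for $j\le k$. For the other nine indices, $F_j\le k+Y$. The product in (9) is therefore at least
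$$\Bigl(\frac k{k+Y}\Bigr)^9\ge1-\frac{9\min\{Y,k\}}k.$$
Summing the tail bound of Lemma 5 gives $\mathbb E\min\{Y,k\}=O(\log n)$ and $\mathbb EY=O(n^2)$. The last nine vectors create a dependence with probability at most $9(k+\mathbb EY)/M$. Hence the expectation in (9) is at least $1-O(n^{-2}\log n)$.

Taking $\Omega$ to be the Hamiltonian cycles proves the formula for $N_n$. For $N_n^*$, take the cycles of length at least $n/2$. At most $n^{n/2+1}$ cycles are omitted, so $(M/M_n^*)^{d-1}=1-O(n^{-2})$. Restoring their hyperplanes cannot decrease the number of regions. ∎

**Corollary 1.** *The formulas of Proposition 2, divided by $n!$, hold for $\overline N_n$ and $\overline N_n^{\,*}$. In particular,*
$$\overline N_n=\bigl((e+o(1))(n-3)!\bigr)^d,\qquad\overline N_n^{\,*}=\bigl((e^2+o(1))(n-3)!\bigr)^d.$$

*Proof.* Reindexing acts linearly on $\mathbb R^d$. Regions are convex, so a region preserved by a permutation $\psi$ contains a point fixed by $\psi$.

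Suppose that $\psi(a)\ne a$. Choose two different triangles $T_1,T_2$ that contain $a$ and avoid $\psi^{-1}(a)$. Their images avoid $a$. Looking at the edges at $a$ shows that the two vectors $v_{T_i}-v_{\psi T_i}$ are linearly independent. Both are orthogonal to the fixed space of $\psi$, which therefore has dimension at most $d-2$.

By Theorem 3(a) and Proposition 2, $\psi$ preserves at most a proportion $O(d^2/M_n^2)$ of the regions of either arrangement. Since $n!\,d^2/M_n^2=O(n^{-2})$, Burnside's lemma gives the first claim. The second follows from Stirling's formula, $M_n/d=(n-3)!$, and
$$\frac{M_n^*}{M_n}=\sum_{j=0}^{n-3}\frac n{(n-j)\,j!}\longrightarrow e.\qquad∎$$

**Remark 1.** Requiring small inconsistency does not reduce these counts. Raising every entry to the same positive power preserves both types. Hence every type occurs arbitrarily close to the all-ones matrix.

**Remark 2.** Restricting the judgments to a fixed finite scale does reduce them. A scale with $S$ values gives at most $S^{n(n-1)/2}$ matrices. By Proposition 2, a scale that realizes a fixed positive proportion of the orientation types needs at least $n^{(1-o(1))n}$ values.

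## 4 Conclusion and further research

For PCMs without consistent cycles, reindexing fixes the orientations of the Hamiltonian cycles only when there are at most four alternatives. Five alternatives require $21$ normal forms. For large $n$, the number of types is asymptotically the largest that the number of cycles and the dimension allow, and reindexing divides it by only $(1+o(1))\,n!$.

Lemma 5 shows that the hyperplane spanned by $d-1$ random Hamiltonian cycles typically contains boundedly many others. We do not know whether it typically contains none. A quantitative result of that kind could improve the error term of Proposition 2. It also remains to find $\overline N_6$, and to count the types that occur on Saaty's scale.

## Appendix A

This appendix proves the case $n=5$ of Proposition 1. Index the alternatives modulo $5$, and use full signed incidence vectors. The twelve Hamiltonian cycles are
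$$u_\infty=(0,1,2,3,4),\quad u_i=(0,1,4,2,3)+i,\quad u'_\infty=(0,3,1,4,2),\quad u'_i=(0,2,1,3,4)+i,$$
where $+i$ translates every vertex. With rows and columns indexed by $\infty,0,\dots,4$, let
$$C=\begin{pmatrix}0&1&1&1&1&1\\1&0&-1&1&1&-1\\1&-1&0&-1&1&1\\1&1&-1&0&-1&1\\1&1&1&-1&0&-1\\1&-1&1&1&-1&0\end{pmatrix},\qquad B=C-2I.$$
Then $C^2=5I$ and $B^{-1}=C+2I$. The Gram matrix of the $u_a$ is $5I+2C$. It is positive definite, so the $u_a$ form a basis of the six-dimensional cycle space. Adding incidence vectors gives $u'_a=\sum_bB_{ab}u_b$. By translation, it suffices to check this for $a=\infty$ and $a=0$.

**Proposition A1.** $N_5=1908$.

*Proof.* For index sets with $|J|=|S|$, the six vectors $u_a$ ($a\notin J$) and $u'_b$ ($b\in S$) are dependent exactly when $\det B[J,S]=0$. We list the vanishing minors. By orthogonality, two rows of $C$ agree in exactly two of the four columns in which both are nonzero.

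*Orders 1 and 2.* No entry of $B$ is zero. A minor of order two with $J\cap S\ne\emptyset$ is odd. For each of the $15$ pairs $J$, exactly two pairs $S$ disjoint from $J$ give zero. This yields $30$ vanishing minors.

*Orders 4, 5 and 6.* The same count applies to $B^{-1}=C+2I$. By Jacobi's identity for complementary minors, $B$ has $30$ vanishing minors of order four and none of higher order.

*Order 3.* There are four cases.

- If $J=S=\{a,b,c\}$, the minor is $-2+2C_{ab}C_{bc}C_{ca}$. Since $\operatorname{tr}C^3=0$, exactly $10$ of these $20$ minors vanish.
- If $|J\cap S|=2$, the minor is odd.
- If $|J\cap S|=1$, reordering and changing signs of rows and columns turns the minor into
$$\det\begin{pmatrix}-2&1&1\\1&a&b\\1&c&f\end{pmatrix}=\frac{(2b+1)(2c+1)-(2a+1)(2f+1)}2,\qquad a,b,c,f\in\{\pm1\}.$$
This vanishes only if the last two rows or the last two columns coincide. Two rows of $C$ would then be proportional in three nonzero positions, which is impossible.
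- If $J\cap S=\emptyset$, then $B[J,S]\,B[J,S]^T=5I-C[J,J]^2$. This is positive definite because $\|C[J,J]\|\le2$, so the minor is nonzero.

There are thus $70$ dependent sets of six cycles.

Each row set and each column set occurs in at most two vanishing minors. A dependent set of five cycles has four extensions by vectors of the same kind, primed or unprimed. These would give four vanishing minors with a common row set or column set. Hence every five cycles are independent. Deleting vectors instead of adding them shows in the same way that every seven cycles span the space.

For twelve vectors in general position in $\mathbb R^6$, the sum in Theorem 3(b) equals $2048$. Each dependent set of six changes one term from $+1$ to $-1$. Therefore $N_5=2048-2\cdot70=1908$. ∎

**Proposition A2.** $\overline N_5=21$.

*Proof.* A permutation preserves a region exactly when the region contains a fixed point. We therefore restrict the logarithmic cycle products to invariant matrices and count their sign patterns.

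A double transposition reverses some Hamiltonian cycle, so it preserves no region. The same holds for a permutation of order four, since its square is a double transposition.

Write $\ell_{ij}=\log a_{ij}$. For the permutations $(3\,4)$, $(0\,1\,2)$ and $(0\,1\,2)(3\,4)$, an invariant diagonal similarity makes $\ell_{i3}=\ell_{i4}=0$ for $i=0,1,2$, without changing any cycle product. The table lists the remaining parameters and the resulting linear forms, up to nonzero factors.

| Permutation | Class size | Parameters | Linear forms | Regions |
|---|---|---|---|---|
| identity | 1 | all | all twelve | 1908 |
| $(3\,4)$ | 10 | $\alpha=\ell_{01},\ \beta=\ell_{12},\ \theta=\ell_{20}$ | $\alpha,\ \beta,\ \theta,\ \alpha+\beta,\ \beta+\theta,\ \theta+\alpha$ | 26 |
| $(0\,1\,2)$ | 20 | $\alpha=\ell_{01},\ \beta=\ell_{34}$ | $\alpha,\ 2\alpha+\beta,\ 2\alpha-\beta$ | 6 |
| $(0\,1\,2)(3\,4)$ | 20 | $\alpha=\ell_{01}$ | $\alpha$ | 2 |
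| $(0\,1\,2\,3\,4)$ | 24 | $\alpha=\ell_{01},\ \beta=\ell_{02}$ | $\alpha,\ \beta,\ 2\alpha-\beta,\ \alpha+2\beta$ | 8 |

For the transposition, the two octants of constant sign contain one region each, and the other six contain four each. Burnside's lemma now gives
$$\overline N_5=\frac{1908+10\cdot26+20\cdot6+20\cdot2+24\cdot8}{120}=21.\qquad∎$$
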